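# CONSERVATION LAWS IN DEEP QUANTUM CIRCUITS: LINEARITY AND COMPLETENESS AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conservation law is a function of the parameters that gradient flow preserves for every dataset. For parameterized quantum circuits (PQCs), complete lists of such laws are known for commuting circuits and certain two-layer circuits, while deeper Strongly Entangling circuits have remained open. We solve the problem for every circuit in which each parameter drives one gate, with arbitrary depth, generators, fixed gates, and observable. At every parameter point, the Lie closure of the measurement gradients equals the span of the Fourier frequencies of the measurement map. Hence every conservation law is locally a function of linear laws, and the same holds under invertible noise. We determine these linear laws explicitly for layered circuits with arbitrary entanglers, including Strongly Entangling circuits of any depth, and for all circuits of Clifford gates and Pauli rotations with a Pauli readout. For layered Clifford circuits with a Pauli readout, we also find the largest generic gap between the Lie-closure and Jacobian ranks. Counterexamples show that no hypothesis of the general theorem can simply be dropped.

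## 1 INTRODUCTION

Training by gradient flow usually cannot reach every parameter value. Some functions of the parameters keep their initial values whatever the data, and they determine what a trained model retains from its initialization. Such functions can often be found from symmetries (Kunin et al., 2021). The harder task is to prove that a list of them is complete.

**Conservation Laws.** Marcotte et al. (2023) reduced completeness to a rank computation. If the model gradients and their iterated Lie brackets span a space of locally constant dimension $r$ in $\mathbb R^p$, then there are exactly $p-r$ independent smooth local laws. This approach has since been applied to residual, attention, and polynomial networks (Marcotte et al., 2025; Nguyen & Montúfar, 2026).

**Quantum Neural Networks (QNNs).** Nguyen et al. (2026) brought this framework to PQCs, and theirs is the work closest to ours. They found all laws of circuits with commuting generators. For noncommuting circuits, their completeness results reach depth two. Their Theorem 4.6 assumes a Clifford entangler, a readout that pulls back to a single $Z_k$, and distinct supports for three propagated Pauli strings. They leave open the case of Strongly Entangling circuits with more than two layers.

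**Challenges for Deep Circuits.** The two-layer proof splits the kernel of the measurement Jacobian into single-qubit pieces and computes one bracket on each. At greater depth no such description of the kernel is available. Moreover, the Jacobian of an $n$-qubit circuit has rank at most $4^n$, so at large depth most parameter directions lie in its kernel. One must show that this large, moving kernel contains the gradient of no new law. We avoid computing it, and instead remove one gate at a time from the input side of the circuit.

**Contribution.** We prove three groups of results.

(i) For every circuit with unshared parameters, the Lie closure is one fixed subspace at all points, including singular ones (Theorem 3.1). Every conservation law, even a discontinuous one, is locally a function of linear laws (Theorem 3.2).

(ii) We find all laws of layered circuits with arbitrary depth, entanglers, and observable (Theorem 4.1). This removes every restriction from the classification in Nguyen et al. (2026, Theorem 4.6) and answers their open question (Corollaries 4.2 and 4.3). For $L$ Clifford layers and a Pauli readout, the largest generic rank gap is $(3L-2)n$ (Corollary 4.4).

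(iii) For any arrangement of Clifford gates and Pauli rotations with a Pauli readout, we give a complete set of laws that is computable in polynomial time (Theorem 4.5).

**Notation.** Let $[n]=\{1,\dots,n\}$ and $d=2^n$, and let $\mathrm{Herm}(d)$ be the real space of Hermitian matrices. The Euclidean product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. We identify a vector $v$ with the constant vector field $\partial_v$, and use the bracket $[\xi,\zeta]=D\zeta\,\xi-D\xi\,\zeta$. For $\Lambda\subseteq[n]$, $\mathcal A_\Lambda$ is the algebra of operators acting as the identity outside $\Lambda$. The support of an operator, or of a set of operators, is the smallest $\Lambda$ such that $\mathcal A_\Lambda$ contains it. For $w\in\mathbb R^n$, we put $Z(w)=\sum_jw_jZ_j$.

**Organization.** Section 2 fixes the setting, Section 3 states the general theorem, and Section 4 gives the explicit classifications. Section 5 contains counterexamples and Section 6 concludes. Appendix A discusses related work, and Appendix B contains the proofs.

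## 2 PRELIMINARIES

We use the circuit models of Nguyen et al. (2026), together with a larger class that suits our induction.

### 2.1 Quantum Neural Networks

A PQC has the form

$$U(\theta)=E_p\,e^{-i\theta_pH_p/2}\cdots E_1\,e^{-i\theta_1H_1/2},\qquad\theta\in\mathbb R^p,\tag{1}$$

with fixed unitaries $E_a$ and Hermitian generators $H_a$. For an observable $M_0\in\mathrm{Herm}(d)$, the measurement map is $\Phi(\theta)=U(\theta)^\dagger M_0U(\theta)$. The prediction on a density matrix $\rho$ is $F_\rho(\theta)=\operatorname{tr}(\rho\Phi(\theta))$.

**Layered circuits.** With $R_T(t)=e^{-itT/2}$, a layered circuit is

$$U=E_LR_L\cdots E_1R_1,\qquad R_\ell=\bigotimes_{j=1}^nR_Z(\omega_{\ell,j})R_Y(\beta_{\ell,j})R_Z(\phi_{\ell,j}),\tag{2}$$

where the entanglers $E_\ell$ are arbitrary unitaries. This is a case of (1) with $p=3nL$.

**Strong PQC.** The Strongly Entangling circuit is (2) with $E_\ell=\mathrm{CNOT}_{n\to n+\tau_\ell}\cdots\mathrm{CNOT}_{1\to1+\tau_\ell}$. Here $1\le\tau_\ell<n$, and qubit indices are taken modulo $n$.

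**Definition 2.1.** *A* product model *is a map into a finite-dimensional real vector space $V$ of the form*

$$\Phi(\theta)=N_1e^{\theta_1A_1}N_2e^{\theta_2A_2}\cdots N_pe^{\theta_pA_p}\,m,\tag{3}$$

*where $m\in V$, each $N_a:V\to V$ is linear and invertible, and each $A_a:V\to V$ is linear and diagonalizable over $\mathbb C$ with eigenvalues in $i\mathbb R$.*

The measurement map of (1) is a product model on $\mathrm{Herm}(d)$. Take $A_a=\frac i2[H_a,\cdot\,]$, $m=E_p^\dagger M_0E_p$, $N_1=\mathrm{id}$, and $N_a(B)=E_{a-1}^\dagger BE_{a-1}$ for $a\ge2$.

It remains a product model if we insert fixed channels that are invertible as linear maps. We call this *invertible noise*. Depolarizing, dephasing, and amplitude-damping channels of less than full strength are examples.

### 2.2 Conservation Laws in Gradient Flows

A dataset $\mathcal D$ is a finite list of pairs $(\rho,y)$, with $\rho$ any density matrix and $y\in\mathbb R$. Training follows

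$$\dot\theta=-\nabla J_{\mathcal D}(\theta),\qquad J_{\mathcal D}(\theta)=\frac1{|\mathcal D|}\sum_{(\rho,y)\in\mathcal D}\big(F_\rho(\theta)-y\big)^2.\tag{4}$$

**Definition 2.2.** *Let $\Omega\subseteq\mathbb R^p$ be open. A function $h:\Omega\to\mathbb R$ is a* conservation law *if, for every dataset, it is constant on every trajectory segment of (4) contained in $\Omega$. A linearly independent family of linear laws is* complete *if every law on a convex open set is a function of its members.*

No regularity is imposed on $h$. For a product model, let $\mathfrak L$ be the real Lie algebra generated by the fields $\nabla(\lambda\circ\Phi)$, $\lambda\in V^*$. For a circuit, the fields $\nabla F_\rho$ generate the same algebra, since density matrices span $\mathrm{Herm}(d)$. The Lie closure, its rank, and the Jacobian rank are

$$\mathcal L(\theta)=\{\xi(\theta):\xi\in\mathfrak L\},\qquad r_{\rm Lie}(\theta)=\dim\mathcal L(\theta),\qquad r_0(\theta)=\operatorname{rank}\mathrm d\Phi_\theta.$$

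## 3 LINEARITY OF CONSERVATION LAWS IN QNN TRAINING

In this section, we compute the Lie closure of every product model and deduce all conservation laws.

### 3.1 The Lie Closure and the Fourier Spectrum

Diagonalizing the $A_a$ gives a finite expansion $\Phi(\theta)=\sum_{k\in\Sigma}c_ke^{i\langle k,\theta\rangle}$, with $\Sigma\subset\mathbb R^p$ and all $c_k\neq0$. Define

$$S=\operatorname{span}_{\mathbb R}\Sigma,\qquad K=\{v\in\mathbb R^p:\partial_v\Phi\equiv0\}.$$

Distinct exponentials are linearly independent, so $K=S^\perp$. The elements of $K$ are the directions of continuous translation symmetry of $\Phi$.

**Theorem 3.1** (Lie closure of a product model). *For every product model and every $\theta\in\mathbb R^p$,*

$$\mathcal L(\theta)=S=K^\perp.$$

*In particular, this holds for every circuit (1) and every observable, with or without invertible noise.*

The proof is in Appendix B.2.1. The first gate adds one coordinate to a shorter model, whose Lie closure is known by induction. Either brackets produce the new coordinate direction, or motion in that direction is determined by a closed one-form with trigonometric coefficients. In the second case, comparing extreme frequencies shows that the form is constant, so it gives only a linear law.

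### 3.2 Complete Characterization of Conservation Laws

Theorem 3.1 has no exceptional points, and this gives a global description of the laws.

**Theorem 3.2** (All laws are functions of linear laws). *Consider any circuit (1) and any observable, with or without invertible noise. Let $\Omega\subseteq\mathbb R^p$ be open.*

*(i) Any two points in a connected component of $\Omega\cap(\theta+S)$ are joined, inside that component, by finitely many successive trajectory segments of (4), each for a one-sample dataset.*

*(ii) A function on $\Omega$ is a conservation law if and only if it is constant on every such component.*

*(iii) For any basis $v_1,\dots,v_q$ of $K$, the functions $\langle v_1,\theta\rangle,\dots,\langle v_q,\theta\rangle$ form a complete family of laws.*

The proof is in Appendix B.2.2. Thus PQCs have no counterpart of the quadratic balancedness laws of classical linear and ReLU networks.

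**Remark 3.3.** *Suppose a smooth loss $l(z,y)$ has, at each prediction $z$, a label with $\partial_zl(z,y)\ne0$. By the chain rule, a $C^1$ function $h$ is then conserved exactly when $\nabla h\perp\nabla F_\rho$ for all $\rho$. Such a loss therefore has the same $C^1$ laws as (4). Constant learning rates $\eta_a>0$ for individual parameters are covered by rescaling the $A_a$. The laws then become $\sum_av_a\theta_a/\eta_a$ with $v\in K$.*

## 4 EXPLICIT CONSERVATION LAWS IN QNN ARCHITECTURES

By Theorem 3.2, it remains to compute $K$. We do this for noiseless layered circuits, and then for general circuits of Clifford gates and Pauli rotations.

### 4.1 Complete Conservation Laws for Layered Circuits

Define the backward light cones of (2) by

$$\Lambda_L=\operatorname{supp}(E_L^\dagger M_0E_L),\qquad\Lambda_\ell=\operatorname{supp}\{E_\ell^\dagger X_kE_\ell,\ E_\ell^\dagger Z_kE_\ell:k\in\Lambda_{\ell+1}\}\quad(\ell<L).$$

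Split $v\in\mathbb R^{3nL}$ into blocks $v^\phi_\ell,v^\beta_\ell,v^\omega_\ell\in\mathbb R^n$, and put $v^\phi_{L+1}=0$. To each boundary of a layer we attach an operator:

$$G_0=Z(v_1^\phi),\qquad G_\ell=E_\ell Z(v_\ell^\omega)E_\ell^\dagger+Z(v_{\ell+1}^\phi)\quad(1\le\ell\le L).$$

**Theorem 4.1** (Complete laws for layered circuits). *For arbitrary $n$, $L$, unitaries $E_\ell$, and observable $M_0$, a vector $v$ lies in $K$ if and only if*

*(i) $v^\beta_{\ell,j}=0$ whenever $j\in\Lambda_\ell$;*

*(ii) $\operatorname{supp}(G_\ell)\cap\Lambda_{\ell+1}=\varnothing$ for $0\le\ell<L$;*

*(iii) $[G_L,M_0]=0$.*

*Any basis of solutions gives a complete family of conservation laws.*

The proof is in Appendix B.3.1. Different boundaries involve disjoint variables, so the laws can be chosen to couple at most two consecutive layers. They may involve many qubits. For instance, if $\ell<L$ and $E_\ell$ commutes with $\sum_jZ_j$, then $\sum_j(\phi_{\ell+1,j}-\omega_{\ell,j})$ is conserved. For Clifford entanglers, the conditions can be solved in closed form.

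**Corollary 4.2** (Clifford entanglers). *Let the $E_\ell$ be Clifford, let $M_0$ be a Pauli string, and put $Q_{\ell,j}=E_\ell Z_jE_\ell^\dagger$. The following laws form a complete family:*

*(a) $\phi_{\ell,j}$ and $\beta_{\ell,j}$, for $j\notin\Lambda_\ell$;*

*(b) $\omega_{\ell,j}$, for $\ell<L$ and $\operatorname{supp}(Q_{\ell,j})\cap\Lambda_{\ell+1}=\varnothing$;*

*(c) $\omega_{L,j}$, for $[Q_{L,j},M_0]=0$;*

*(d) $\phi_{\ell+1,k}-\epsilon\,\omega_{\ell,j}$, for $\ell<L$, $k\in\Lambda_{\ell+1}$, and $Q_{\ell,j}=\epsilon Z_k$ with $\epsilon=\pm1$.*

The proof is in Appendix B.3.2. The list in Nguyen et al. (2026, Theorem 4.6) is the case $L=2$, $E_2^\dagger M_0E_2=Z_k$. Their support hypothesis rules out laws of type (d).

### 4.2 Conservation Laws and Rank Gaps for Strong PQCs

Corollary 4.2 covers every Strong PQC with a Pauli readout. We record its main consequences.

**Corollary 4.3** (Strong PQCs of any depth). *Consider a Strong PQC whose readout is a nonidentity Pauli string.*

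*(i) Laws of type (d) between layers $\ell$ and $\ell+1$ require $n=2\tau_\ell$. In that case they are $\phi_{\ell+1,k}-\omega_{\ell,k+n/2}$, for $k\in\Lambda_{\ell+1}$ with $k\le n/2$.*

*(ii) If $n\ge3$ and all $\tau_\ell=1$, the complete family involves only the last three layers. For $M_0=Z_1Z_n$ and every $L\ge2$, it consists of the $4n-4$ coordinates*

$$\{\omega_{L,j}\}_{j\ge1}\ \cup\ \{\phi_{L,j},\beta_{L,j}\}_{j\ge2}\ \cup\ \{\omega_{L-1,j}\}_{j\ge3}.$$

*(iii) If $n=2$ and $M_0=Z_1Z_2$, a complete family consists of the $L+3$ laws*

$$\{\omega_{L,1},\omega_{L,2},\phi_{L,2},\beta_{L,2}\}\ \cup\ \{\phi_{\ell+1,1}-\omega_{\ell,2}\}_{1\le\ell<L}.$$

The proof is in Appendix B.3.2. For the ring in (ii) with $M_0=Z_1Z_n$, further layers add no laws. Since $r_0\le4^n$, its rank gap $r_{\rm Lie}-r_0$ is at least $3nL-4n+4-4^n$, which is almost all of the parameter count at large depth. We can also determine the largest gap in the whole Clifford class.

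**Corollary 4.4** (Maximal rank gap). *Under the hypotheses of Corollary 4.2, $r_{\rm Lie}-r_0\le(3L-2)n$ on an open dense set. Equality is attained for every $n$ and $L$.*

The proof is in Appendix B.3.3, and the extremal example takes each $E_\ell$ to be a product of Hadamard gates. At depth two the maximum is $4n$, compared with $n-1$ in the subclass of Nguyen et al. (2026, Corollary 4.7).

### 4.3 Conservation Laws for General Clifford Circuits

We now drop the layered structure. In (1), let every $E_a$ be Clifford, and let every $H_a$ and $M_0$ be Pauli strings. With $C_0=I$ and $C_a=E_a\cdots E_1$, define the signed Pauli strings

$$P_a=C_{a-1}^\dagger H_aC_{a-1}\quad(a\in[p]),\qquad P_{p+1}=C_p^\dagger M_0C_p.$$

Going down from $a=p$, call $a$ *active* if $P_a$ anticommutes with $P_{p+1}$ or with $P_b$ for some active $b>a$. For active $a,b$, write $a\sim b$ if $P_a=\pm P_b$ and $P_a$ commutes with every $P_c$ for $c$ between $a$ and $b$. This is an equivalence relation. It is the usual condition for merging two rotations (Zhang & Chen, 2019).

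**Theorem 4.5** (Complete laws for Pauli rotations). *The following laws form a complete family:*

*(a) $\theta_a$, for each inactive $a$;*

*(b) $\theta_b-\epsilon\,\theta_a$, where $a$ is the least element of a class, $b\neq a$ lies in that class, and $P_b=\epsilon P_a$.*

*At every point, $r_{\rm Lie}$ equals the number of classes.*

The proof is in Appendix B.3.4. Given the $P_a$, the list requires $O(p^2)$ comparisons and commutation tests, each of cost $O(n)$.

### 4.4 Consequences for Training

*Dimension reduction.* Nguyen et al. (2026, Section 4.4) use $q$ linear laws to train in $p-q$ variables. By Theorem 3.2(i), this reduction is optimal for $q=\dim K$. Indeed, $\theta+S$ is the smallest set that contains $\theta$ and is invariant under training on all datasets.

*Finding the laws.* For an arbitrary circuit, all laws can be found without computing any brackets.

**Proposition 4.6.** *In the setting of Theorem 3.2, draw $p$ independent pairs $(z,\theta)\in\mathbb C^d\times\mathbb R^p$ from a distribution with a density, and put $\rho=zz^\dagger/\|z\|^2$. Almost surely, the $p$ exact gradients $\nabla F_\rho(\theta)$ span $S$.*

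The proof is in Appendix B.3.5.

## 5 NONLINEAR LAWS OUTSIDE THE MODEL CLASS

Each example below drops one hypothesis of Definition 2.1. In each, $K=\{0\}$ and yet a nonconstant law exists. The laws are verified by checking that $\nabla h$ is orthogonal to the gradient of every component of $\Phi$.

**Example 5.1** (A noninvertible channel). Dephase one qubit completely, apply $R_X(a)$ and then $R_Y(b)$, and measure $Z$. Then $\Phi=\cos a\cos b\,Z$, and $h=\sin a/\sin b$ is conserved on $(0,\pi)^2$. The same law appears without noise if inputs are restricted to diagonal states.

**Example 5.2** (Shared parameters). The channel $\mathcal E(\rho)=\frac12\rho+\frac12\operatorname{tr}(\rho)|+\rangle\langle+|$ is invertible. Apply $R_Z(-a),\mathcal E,R_Z(a),R_Z(-b),\mathcal E,R_Z(b)$ in this order, and measure $X$. Then

$$F_\rho=\tfrac14\operatorname{tr}(\rho X)+\tfrac14\cos a+\tfrac12\cos b,$$

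and $h=2\log\tan(a/2)-\log\tan(b/2)$ is conserved on $(0,\pi)^2$.

**Example 5.3** (Real eigenvalues). In (3), take $A_1=A_2=\operatorname{diag}(1,0)$, $N_1=I$, $N_2=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and $m=(1,1)^\top$. Then $\Phi(t,x)=(e^t(e^x+1),1)^\top$, and $h=t-x+e^{-x}$ is conserved.

## 6 CONCLUSION

For PQCs with unshared parameters and unrestricted inputs, translation symmetries account for all conservation laws. We have listed these symmetries for layered circuits and for Clifford circuits with Pauli rotations and a Pauli readout. This settles the Strongly Entangling architecture at every depth.

Several questions remain. Example 5.2 uses noise, and we do not know whether a noiseless circuit with shared parameters can have a law that is not locally a function of linear laws. Restricted input families can create such laws, and we have not classified them. Finally, we determine $r_{\rm Lie}$ exactly but only bound $r_0$.

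# APPENDIX

## A RELATED WORK

**Conservation laws of gradient flows.** The Lie-closure method is due to Marcotte et al. (2023). Nguyen et al. (2026) formulated it for measurement maps, studied the rank gap of PQCs, and found last-layer laws at every depth. Their Theorem 4.1 contains the commuting case of our Theorem 3.1. Their Example 4.5 and Corollary 4.7(i) are the $L=2$ cases of the two explicit lists in our Corollary 4.3. Nguyen & Montúfar (2026) interpret the rank gap as an excess of symmetries over laws, and prove completeness results for multilayer models under identifiability conditions. We use no identifiability assumption.

**Circuit redundancy and Fourier expansions.** Light cones (Cerezo et al., 2021) and rotation merging (Nam et al., 2018; Zhang & Chen, 2019) are known sources of redundant parameters. For Clifford circuits with unshared rotation angles, merging minimizes the number of parameters needed to implement the same unitary (van de Wetering et al., 2024; Vandaele et al., 2024). Theorem 4.5 concerns a fixed observable and the training dynamics, and its new content is that no other law exists. Fourier expansions of PQCs are standard (Gil Vidal & Theis, 2019). The expansion used in Appendix B.3.4 can be found in Nemkov et al. (2023).

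**Control of articulated arms.** Brackets of Jacobian rows also govern pseudoinverse control of robot arms (Shamir & Yomdin, 1988). Hausmann (2002) showed that, for arms described by absolute link directions, these fields generate Möbius transformations. Roberts & Maciejewski (1994) found invariant surfaces to be rare outside such special settings. Example 5.2 is modeled on an arm in absolute angles. The two cases in our main proof are an algebraic form of the classical distinction between curved and flat connections, and the comparison of extreme frequencies is a standard Newton-polytope argument.

## B THEORETICAL PROOFS

### B.1 Notation and definitions

Write $e_k(\theta)=e^{i\langle k,\theta\rangle}$. For a subspace $W\subseteq\mathbb R^p$, let $\mathcal T(W)$ be the ring of finite complex combinations of the $e_k$ with $k\in W$. The coefficient of $e_k$ in $f$ is $\hat f(k)$, and $k$ is a *frequency* of $f$ if $\hat f(k)\neq0$. We write $\mathcal T(W)\otimes W$ for the finite sums of fields $f\partial_w$ with $f\in\mathcal T(W)$ and $w\in W$.

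We use the identity

$$[f\xi,g\zeta]=fg[\xi,\zeta]+f(\xi g)\zeta-g(\zeta f)\xi.\tag{5}$$

It shows that if a Lie algebra $\mathfrak g$ of vector fields maps a ring $\mathcal R$ of functions into itself, then the module $\mathcal R\mathfrak g$ is closed under brackets. In particular, $\mathcal T(W)\otimes W$ is closed under brackets.

We also use the **Chow–Rashevskii theorem** (Agrachev & Sachkov, 2004, Chapter 5). Suppose that a family of smooth vector fields on a connected manifold, together with its iterated brackets, spans every tangent space. Then any two points are joined by finitely many integral curves of fields in the family, each followed forward or backward.

### B.2 Proofs for Section 3

#### B.2.1 Proof of Theorem 3.1

We first prove two lemmas on trigonometric polynomials, one for each case of the induction.

**Lemma B.1.** *Let $\mathcal I$ be a nonzero ideal of $\mathcal T(W)$ that is stable under $\partial_w$ for all $w\in W$. Then $1\in\mathcal I$.*

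*Proof.* Choose a nonzero $f\in\mathcal I$ with the fewest frequencies. Suppose it has two distinct frequencies $k,k'$, and put $w=k-k'$. Then $\partial_wf-i\langle k',w\rangle f\in\mathcal I$ keeps the frequency $k$, loses $k'$, and gains none. This contradicts minimality. Hence $f$ is a nonzero multiple of some $e_k$, which is a unit. □

**Lemma B.2.** *Let $\psi_1,\dots,\psi_r$ be trigonometric polynomials. Suppose that the union $\Sigma'$ of their frequency sets satisfies $\Sigma'=-\Sigma'$, and let $W=\operatorname{span}\Sigma'$. Suppose that $\alpha\in\mathcal T(W)\otimes W$ satisfies*

$$\partial_v\langle\alpha,w\rangle=\partial_w\langle\alpha,v\rangle\qquad(v,w\in W),\tag{6}$$

$$\langle\alpha,\nabla\psi_j\rangle=i\mu_j\psi_j\qquad(1\le j\le r)\tag{7}$$

*for some constants $\mu_j$. Then $\alpha$ is constant.*

*Proof.* Suppose not, and let $k\ne0$ be a frequency of $\alpha$ of largest Euclidean norm. By Cauchy–Schwarz,

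$$\langle k,k'\rangle<|k|^2\quad\text{for every other frequency }k'\text{ of }\alpha.\tag{8}$$

Take $v=k$ in (6) and compare coefficients of $e_k$. This gives

$$|k|^2\langle\hat\alpha(k),w\rangle=\langle k,w\rangle\langle\hat\alpha(k),k\rangle\qquad(w\in W).$$

Since $\hat\alpha(k)$ is a nonzero element of $W\otimes\mathbb C$, it follows that $\hat\alpha(k)=\kappa k$ with $\kappa\neq0$.

Let $s=\max_{\nu\in\Sigma'}\langle k,\nu\rangle$. The set $\Sigma'$ is symmetric and its span contains $k$, so $s>0$. Choose $\nu$ attaining the maximum and $j$ with $\hat\psi_j(\nu)\ne0$. The coefficient of $e_{k+\nu}$ on the left of (7) is

$$\sum_{k'+\nu'=k+\nu}i\langle\hat\alpha(k'),\nu'\rangle\,\hat\psi_j(\nu').$$

A nonzero term must satisfy $\langle k,k'\rangle+\langle k,\nu'\rangle=|k|^2+s$. By (8) and the definition of $s$, this forces $k'=k$ and hence $\nu'=\nu$. The coefficient is therefore $i\kappa s\,\hat\psi_j(\nu)\neq0$.

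On the right of (7) the coefficient is zero, because $\langle k,k+\nu\rangle>s$. This is a contradiction. □

*Proof of Theorem 3.1.* Let $\mathfrak L_{\mathbb C}$ be the complex span of $\mathfrak L$. It is generated by the fields $\nabla(\lambda\circ\Phi)=\sum_ki\lambda(c_k)e_k\,\partial_k$, with $\lambda$ a complex linear functional. Hence

$$\mathfrak L_{\mathbb C}\subseteq\mathcal T(S)\otimes S,\tag{9}$$

and so $\mathcal L(\theta)\subseteq S$.

Put $\mathcal M=\mathcal T(\mathbb R^p)\,\mathfrak L_{\mathbb C}$, which is closed under brackets by (5). We prove by induction on $p$ that

$$\partial_v\in\mathcal M\quad\text{for every }v\in S.\tag{10}$$

Evaluating (10) at $\theta$ and taking real parts then gives $S\subseteq\mathcal L(\theta)$.

Statement (10) implies a stronger form of itself. Deleting all frequencies outside $S$ is a $\mathcal T(S)$-linear map $\mathcal T(\mathbb R^p)\to\mathcal T(S)$ that fixes constants. Apply it componentwise to an identity $\partial_v=\sum_ig_i\xi_i$ with $\xi_i\in\mathfrak L_{\mathbb C}$. By (9), we obtain

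$$\partial_v\in\mathcal T(S)\,\mathfrak L_{\mathbb C}\quad\text{for every }v\in S.\tag{11}$$

For $p=0$ there is nothing to prove, so let $p\ge1$.

*Removing the first gate.* Write $\theta=(t,x)$ and $\Phi=N_1e^{tA_1}\Psi(x)$, where $\Psi$ is a product model with $p-1$ parameters. The invertible map $N_1$ changes neither the space of functions $\lambda\circ\Phi$ nor the frequency set, so we may assume $N_1=\mathrm{id}$. Let $\Sigma'$, $S'$, and $\mathfrak L'_{\mathbb C}$ be the objects attached to $\Psi$. Put $\mathcal R=\mathcal T(S')$, a ring of functions of $x$ alone. Since $\Psi$ is real, $\Sigma'=-\Sigma'$.

Choose a basis $(\lambda_j)$ of complex linear functionals with $\lambda_j\circ A_1=i\mu_j\lambda_j$ and $\mu_j\in\mathbb R$. With $\psi_j=\lambda_j\circ\Psi$, we have

$$\lambda_j\circ\Phi=e^{i\mu_jt}\psi_j(x).$$

Thus $\Sigma$ consists of the pairs $(\mu_j,\nu)$ with $\nu$ a frequency of $\psi_j$, and $S\subseteq\mathbb R\oplus S'$. The module $\mathcal M$ contains the fields

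$$\chi_j=e^{-i\mu_jt}\,\nabla(\lambda_j\circ\Phi)=i\mu_j\psi_j\,\partial_t+\nabla\psi_j.$$

*Lifting constant fields.* Let $\mathfrak n$ be the complex Lie algebra generated by the $\chi_j$, and put $\mathcal N=\mathcal R\,\mathfrak n\subseteq\mathcal M$. Fields of the form $b\,\partial_t+\xi$, with $b\in\mathcal R$ and $\xi\in\mathcal R\otimes S'$, satisfy

$$[b\,\partial_t+\xi,\ b'\partial_t+\xi']=(\xi b'-\xi'b)\,\partial_t+[\xi,\xi'].\tag{12}$$

Hence every element of $\mathcal N$ has this form, and $\mathcal N$ is closed under brackets by (5).

By (12), the $\mathcal R$-linear map $\pi(b\,\partial_t+\xi)=\xi$ preserves brackets. The fields $\pi(\chi_j)=\nabla\psi_j$ generate $\mathfrak L'_{\mathbb C}$, so $\pi(\mathcal N)=\mathcal R\,\mathfrak L'_{\mathbb C}$. By the induction hypothesis in the form (11), this image contains $\partial_w$ for every $w\in S'$. Lift an orthonormal basis of $S'$ to $\mathcal N$ and extend linearly. This gives $\alpha\in\mathcal R\otimes S'$ such that

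$$\zeta_w=\langle\alpha,w\rangle\,\partial_t+\partial_w\in\mathcal N\qquad(w\in S').$$

Now consider the ideal $\mathcal I=\{b\in\mathcal R:b\,\partial_t\in\mathcal N\}$. Since $[\zeta_w,b\,\partial_t]=(\partial_wb)\,\partial_t$, it is stable under $\partial_w$ for all $w\in S'$.

*Case 1: $\mathcal I\ne0$.* Lemma B.1 gives $\partial_t\in\mathcal N$. Then $\partial_w=\zeta_w-\langle\alpha,w\rangle\partial_t\in\mathcal N$ for all $w\in S'$. As $S\subseteq\mathbb R\oplus S'$, statement (10) follows.

*Case 2: $\mathcal I=0$.* By (12), the bracket

$$[\zeta_v,\zeta_w]=\big(\partial_v\langle\alpha,w\rangle-\partial_w\langle\alpha,v\rangle\big)\partial_t$$

has its coefficient in $\mathcal I$, so (6) holds with $W=S'$. Next, $\langle\alpha,\nabla\psi_j\rangle\partial_t+\nabla\psi_j$ is an $\mathcal R$-combination of the $\zeta_w$ and therefore lies in $\mathcal N$. Subtracting $\chi_j$ and using $\mathcal I=0$ gives (7).

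By Lemma B.2, $\alpha$ is constant. Equation (7) now says that $\langle\alpha,\nu\rangle=\mu_j$ for every frequency $\nu$ of $\psi_j$. For each $(\mu_j,\nu)\in\Sigma$ we therefore have

$$\mu_j\partial_t+\partial_\nu=\zeta_\nu\in\mathcal N.$$

These vectors span $S$, which proves (10). □

#### B.2.2 Proof of Theorem 3.2

*Proof.* (i) Let $O$ be a connected component of $\Omega\cap(\theta+S)$. The fields $\nabla F_\rho$ are tangent to $O$. By Theorem 3.1, they and their brackets span $S$ at every point. The Chow–Rashevskii theorem therefore joins any two points of $O$ by finitely many integral curves of the fields $\pm\nabla F_\rho$ inside $O$.

For the dataset $\{(\rho,y)\}$, equation (4) reads $\dot\theta=2(y-F_\rho)\nabla F_\rho$. The trigonometric polynomial $F_\rho$ is bounded. If $|y|>\sup|F_\rho|$, the scalar factor has the sign of $y$ and is bounded away from zero. Each of the integral curves is thus a training trajectory after a change of time.

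(ii) A law is constant on $O$ by (i). Conversely, every training velocity lies in $S$, so a trajectory segment contained in $\Omega$ stays in one component.

(iii) The level sets of $\theta\mapsto(\langle v_i,\theta\rangle)_{i\le q}$ are the cosets of $S$. Their intersections with a convex set are connected, so (ii) applies. □

### B.3 Proofs for Section 4

#### B.3.1 Proof of Theorem 4.1

Put $\Phi_{L+1}=M_0$ and $\Phi_\ell=R_\ell^\dagger E_\ell^\dagger\Phi_{\ell+1}E_\ell R_\ell$, so that $\Phi=\Phi_1$. As the angles vary, the $R_\ell$ range independently over all tensor products of matrices in $\mathrm{SU}(2)$. Up to phase, these include all Pauli strings. We first show that the light cones are exact.

**Lemma B.3.** *For $1\le\ell\le L$, the set of values of $E_\ell^\dagger\Phi_{\ell+1}E_\ell$ has support $\Lambda_\ell$. The unital complex algebra $\mathcal C_\ell$ generated by the values of $\Phi_\ell$ equals $\mathcal A_{\Lambda_\ell}$.*

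*Proof.* We use downward induction on $\ell$. A set of operators has the same support as the unital algebra it generates. The first claim is the definition of $\Lambda_L$ when $\ell=L$. For $\ell<L$, it follows from $\mathcal C_{\ell+1}=\mathcal A_{\Lambda_{\ell+1}}$, since that algebra is generated by the $X_k,Z_k$ with $k\in\Lambda_{\ell+1}$.

Conjugation by product unitaries preserves supports. Hence $\mathcal C_\ell$ has support $\Lambda_\ell$, and it is invariant under all such conjugations. Expand $B\in\mathcal C_\ell$ in Pauli strings as $B=\sum_Qb_QQ$, and write $PQP=\sigma(P,Q)Q$. Then

$$b_QQ=4^{-n}\sum_P\sigma(P,Q)\,PBP\in\mathcal C_\ell.$$

So for each $j\in\Lambda_\ell$, the algebra contains a Pauli string that is nontrivial on qubit $j$. Rotating this qubit gives $X_jQ',Y_jQ',Z_jQ'\in\mathcal C_\ell$, with $Q'$ a Pauli string on the other qubits. Their pairwise products give $X_j,Y_j,Z_j\in\mathcal C_\ell$. Thus $\mathcal C_\ell=\mathcal A_{\Lambda_\ell}$. □

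*Proof of Theorem 4.1.* We separate the $\beta$ coordinates first, and then the boundaries.

*The middle angles.* We have

$$R_Z(\omega+\pi)R_Y(-\beta)R_Z(\phi-\pi)=R_Z(\omega)R_Y(\beta)R_Z(\phi).$$

So $\Phi$ is invariant under an affine map whose linear part changes only the sign of $\beta_{\ell,j}$, and $K$ is invariant under this sign change. It follows that $v\in K$ if and only if each of its $\beta$ components, and the remaining $(\phi,\omega)$ part, lie in $K$ separately.

The derivative $\partial\Phi/\partial\beta_{\ell,j}$ is a unitary conjugate of

$$\tfrac i2\big[\cos\omega_{\ell,j}\,Y_j-\sin\omega_{\ell,j}\,X_j,\ E_\ell^\dagger\Phi_{\ell+1}E_\ell\big].$$

It vanishes identically exactly when $X_j$ and $Y_j$ commute with every value of $E_\ell^\dagger\Phi_{\ell+1}E_\ell$. By Lemma B.3, this means $j\notin\Lambda_\ell$. This gives condition (i).

*The outer angles.* Now let all $v_\ell^\beta$ vanish. Then

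$$\partial_vR_\ell=-\tfrac i2\big(Z(v_\ell^\omega)R_\ell+R_\ell Z(v_\ell^\phi)\big).$$

The product rule gives $\partial_v\Phi=\frac i2D_0$, where

$$D_L=[G_L,M_0],\qquad D_{\ell-1}=[G_{\ell-1},\Phi_\ell]+R_\ell^\dagger E_\ell^\dagger D_\ell E_\ell R_\ell.$$

Conjugating the recursion by $R_\ell$ yields

$$R_\ell D_{\ell-1}R_\ell^\dagger=\big[R_\ell G_{\ell-1}R_\ell^\dagger,\ E_\ell^\dagger\Phi_{\ell+1}E_\ell\big]+E_\ell^\dagger D_\ell E_\ell.$$

Neither $D_\ell$ nor $\Phi_{\ell+1}$ depends on $R_\ell$. Average this identity as $R_\ell$ runs over the Pauli strings, up to phase. The average of $R_\ell G_{\ell-1}R_\ell^\dagger$ is scalar, so the commutator averages to zero. Hence $D_{\ell-1}\equiv0$ implies $D_\ell\equiv0$, and therefore

$$D_{\ell-1}\equiv0\iff D_\ell\equiv0\ \text{ and }\ [G_{\ell-1},\Phi_\ell]\equiv0.$$

By Lemma B.3, the last condition says that $G_{\ell-1}$ commutes with $\mathcal A_{\Lambda_\ell}$. Equivalently, its support is disjoint from $\Lambda_\ell$. Applying this for $\ell=1,\dots,L$ gives conditions (ii) and (iii). Completeness follows from Theorem 3.2. □

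#### B.3.2 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* The support of an operator is the union of the supports of the strings in its Pauli expansion. For fixed $\ell$, the $Q_{\ell,j}$ are signed Pauli strings, and no two are proportional. Consider

$$G_\ell=\sum_jv^\omega_{\ell,j}Q_{\ell,j}+\sum_kv^\phi_{\ell+1,k}Z_k,\qquad1\le\ell<L.$$

Condition (ii) of Theorem 4.1 leaves free the coefficients of strings supported outside $\Lambda_{\ell+1}$. It forces all other coefficients to vanish, except when $Q_{\ell,j}=\epsilon Z_k$ with $k\in\Lambda_{\ell+1}$. For such a pair it requires only $\epsilon v^\omega_{\ell,j}+v^\phi_{\ell+1,k}=0$. Together with condition (i) and the condition on $G_0$, this gives (a), (b), and (d).

Finally, the nonzero commutators $[Q_{L,j},M_0]=2Q_{L,j}M_0$ are linearly independent. So condition (iii) gives (c). □

*Proof of Corollary 4.3.* A ring $E$ of range $\tau$ maps $|x\rangle$ to $|y\rangle$, with $y$ linear in $x$ over $\mathbb F_2$. The operator $E^\dagger Z_kE$ is the product of the $Z_j$ over the variables $x_j$ occurring in $y_k$. Thus $EZ_jE^\dagger=\pm Z_k$ exactly when $y_k=x_j$, and the sign is then positive.

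(i) When bit $k$ acts as a control, its value is $u_k=x_k+x_{k-\tau}+x_{k-2\tau}+\cdots$, where only positive indices are included. Therefore

$$y_k=u_k\quad(k>\tau),\qquad y_k=x_k+u_{k+n-\tau}\quad(k\le\tau).$$

For $k>\tau$, the form $y_k$ contains at least two variables. For $k\le\tau$, it contains $x_{k+n-\tau}$. It contains nothing else exactly when $u_{k+n-\tau}=x_{k+n-\tau}+x_k$, that is, when $n=2\tau$. In that case $y_k=x_{k+n/2}$.

(ii) For $\tau=1$, these formulas give

$$E^\dagger Z_1E=Z_2\cdots Z_n,\qquad E^\dagger Z_kE=Z_1\cdots Z_k\ \ (k\ge2),\qquad E^\dagger X_1E=X_1X_2.\tag{13}$$

Hence $\Lambda_{\ell+1}\neq\varnothing$ implies $1\in\Lambda_\ell$, and $1\in\Lambda_{\ell+1}$ implies $\Lambda_\ell=[n]$. It follows that $\Lambda_\ell=[n]$ for $\ell\le L-2$. Laws of types (a)–(c) therefore lie in the last three layers, and (i) excludes type (d).

For $M_0=Z_1Z_n$, equation (13) gives $E^\dagger M_0E=Z_1$. So $\Lambda_L=\{1\}$ and all earlier cones equal $[n]$. Inverting $x\mapsto y$ gives

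$$Q_{\ell,1}=Z_1Z_n,\qquad Q_{\ell,2}=Z_1Z_2Z_n,\qquad Q_{\ell,j}=Z_{j-1}Z_j\ \ (j\ge3).$$

Corollary 4.2 now gives the stated list.

(iii) Equation (13) also holds for $n=2$, so again $\Lambda_L=\{1\}$ and all earlier cones are full. Here $Q_{\ell,1}=Z_1Z_2$ and $Q_{\ell,2}=Z_1$, and Corollary 4.2 gives the list. □

#### B.3.3 Proof of Corollary 4.4

*Proof.* Put $s=|\Lambda_1|$. Since $E_\ell^\dagger\mathcal A_{\Lambda_{\ell+1}}E_\ell\subseteq\mathcal A_{\Lambda_\ell}$, comparing dimensions gives $|\Lambda_\ell|\le s$ for all $\ell$. By Lemma B.3, angles outside the cones do not occur in $\Phi$. Hence $r_{\rm Lie}\le3Ls$. For the upper bound, it suffices to prove $r_0\ge2s$ on an open dense set.

Let $\mathfrak g=\bigoplus_{j\in\Lambda_1}\mathfrak{su}(2)$, and let $\mathfrak s$ be the subalgebra commuting with $\Phi(\theta)$. If all $\sin\beta_{1,j}\ne0$, the first-layer Euler angles are local coordinates on each copy of $\mathrm{SU}(2)$. The image of $\mathrm d\Phi_\theta$ then contains $[\Phi(\theta),\mathfrak g]$, so $r_0\ge3s-\dim\mathfrak s$.

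Fix $j\in\Lambda_1$ and expand on that qubit:

$$\Phi(\theta)=I\otimes B_0+X\otimes B_1+Y\otimes B_2+Z\otimes B_3,\qquad\Gamma_j(\theta)=\big(\operatorname{tr}B_aB_b\big)_{a,b=1}^3.$$

Conjugating $\Phi(\theta)$ by a product unitary conjugates $\Gamma_j$ by the rotation associated with its $j$-th factor. If $\mathfrak s$ projects onto the $j$-th copy of $\mathfrak{su}(2)$, then $\Gamma_j(\theta)$ is invariant under all rotations and is thus scalar.

The map $\Phi$ is affine in each pair $(\cos\theta_a,\sin\theta_a)$. Its values are therefore spanned by its values on $\{0,\pi/2,\pi\}^p$, which are signed Pauli strings. By Lemma B.3, one of these strings is nontrivial on qubit $j$, and there $\Gamma_j$ has rank one. By analyticity, all $\Gamma_j$ with $j\in\Lambda_1$ are nonscalar on an open dense set. On that set, each projection of $\mathfrak s$ is a proper subalgebra of $\mathfrak{su}(2)$ and so has dimension at most one. Thus $\dim\mathfrak s\le s$, and $r_0\ge2s$ on an open dense set.

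For equality, let every $E_\ell$ be the tensor product of $n$ Hadamard gates, and let $M_0=Z^{\otimes n}$. All cones are full and $Q_{\ell,j}=X_j$. Corollary 4.2 lists no laws, so $r_{\rm Lie}=3nL$ by Theorem 3.1. The map $\Phi$ factors through a product of $n$ Bloch spheres, so $r_0\le2n$. □

#### B.3.4 Proof of Theorem 4.5

*Proof.* Moving the Clifford gates to the left gives $U=C_p\,e^{-i\theta_pP_p/2}\cdots e^{-i\theta_1P_1/2}$. If $a\sim b$ and $P_b=\epsilon P_a$, then $U$ depends on these two angles only through $\theta_a+\epsilon\theta_b$. Hence

$$\partial_b\Phi=\epsilon\,\partial_a\Phi.\tag{14}$$

*Path expansion.* For a signed Pauli string $T$, the operator $e^{itP_a/2}Te^{-itP_a/2}$ equals $T$ if $P_a$ and $T$ commute. Otherwise it equals $\cos t\,T+\sin t\,(iP_aT)$.

A *path* is a word $\gamma\in\{0,\mathsf c,\mathsf s\}^p$ built as follows, starting from $T^\gamma_{p+1}=P_{p+1}$ and taking $a=p,\dots,1$.

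- If $P_a$ commutes with $T^\gamma_{a+1}$, then $\gamma_a=0$ and $T_a^\gamma=T^\gamma_{a+1}$.
- Otherwise, either $\gamma_a=\mathsf c$ and $T_a^\gamma=T^\gamma_{a+1}$, or $\gamma_a=\mathsf s$ and $T_a^\gamma=iP_aT^\gamma_{a+1}$.

For any word, put $w_\gamma=\prod_{\gamma_a=\mathsf c}\cos\theta_a\prod_{\gamma_a=\mathsf s}\sin\theta_a$. These functions are pairwise orthogonal on $[0,2\pi]^p$. Let $\gamma^{(a)}$ be the word obtained by exchanging $\mathsf c$ and $\mathsf s$ at position $a$. Summing over paths, we have

$$\Phi=\sum_\gamma w_\gamma T_1^\gamma,\qquad\partial_a\Phi=\sum_{\gamma:\,\gamma_a\neq0}\pm\,w_{\gamma^{(a)}}T_1^\gamma.\tag{15}$$

So $\partial_a\Phi\not\equiv0$ exactly when some path has $\gamma_a\neq0$.

*Active gates.* Let $\mathcal G_a$ be the group generated, modulo phases, by the strings $T_a^\gamma$ of all paths. We show by downward induction that it is also generated by $P_{p+1}$ and the $P_b$ with $b\ge a$ active. This is clear for $a=p+1$.

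The string $P_a$ anticommutes with an element of $\mathcal G_{a+1}$ exactly when it anticommutes with a member of any given generating set. Comparing the two generating sets shows that $a$ is active exactly when some path has $\gamma_a\neq0$. In that case $\mathcal G_a$ is generated by $\mathcal G_{a+1}$ and $P_a$. Otherwise $\mathcal G_a=\mathcal G_{a+1}$. This completes the induction, and shows that $\partial_a\Phi\not\equiv0$ exactly for active $a$.

*Orthogonality of different classes.* Let $a<b$ be active, and suppose that

$$\int_{[0,2\pi]^p}\operatorname{tr}(\partial_a\Phi\,\partial_b\Phi)\,\mathrm d\theta\ne0.$$

By (15), there are paths with $\gamma_a\neq0$, $\delta_b\neq0$, $\gamma^{(a)}=\delta^{(b)}$, and $T_1^\gamma=\pm T_1^\delta$. The two words differ exactly by exchanging $\mathsf c$ and $\mathsf s$ at both $a$ and $b$. Hence $T_1^\delta$ is proportional to $P_aP_bT_1^\gamma$, which forces $P_a=\pm P_b$.

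For $a<c<b$, the string $T^\delta_{c+1}$ is proportional to $P_bT^\gamma_{c+1}$. Since $\gamma_c=\delta_c$, the generator $P_c$ commutes with both of $T^\gamma_{c+1},T^\delta_{c+1}$ or with neither. It therefore commutes with $P_b$. Thus $a\sim b$.

Representatives of different classes consequently have nonzero, pairwise orthogonal derivatives. All constant linear relations among the $\partial_a\Phi$ are then generated by (14) and the vanishing of the inactive derivatives. The listed laws correspond to a basis of $K$, and Theorems 3.1 and 3.2 finish the proof. □

#### B.3.5 Proof of Proposition 4.6

*Proof.* Every gradient lies in $S$. Suppose the gradients drawn so far span $W\subsetneq S$, and choose a nonzero $v\in S\cap W^\perp$. Since $v\notin K$, the real-analytic function $(z,\theta)\mapsto z^\dagger\partial_v\Phi(\theta)z$ is not identically zero. Its zero set has measure zero, so the next gradient almost surely lies outside $W$. The dimension therefore increases at each draw until it reaches $\dim S\le p$. □
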